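# Competing with the Best Passive-Aggressive Iterate Using a Small Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

A passive-aggressive learner often reaches an accurate model and then leaves it. Wu et al. (2024) keep a reservoir of $K$ past models and compare it empirically with an oracle that knows the best iterate so far. We ask how large a reservoir must be to compete with this oracle. The data are $T$ i.i.d. examples, the learner is any rule that updates only after incurring a binary loss, and risk is the mean of that loss. An iterate of risk $r$ counts toward the oracle after a delay of $\mathrm{polylog}(T)/r$ rounds. For a sufficiently small fixed failure probability, we prove three results.

1. Choosing models by survival time loses a factor $\Omega(\log T)$ in risk, even when $K=\sqrt T$.
2. If stored models are re-tested on the stream, each slot buys one more logarithm. For fixed $K$, the optimal factor at time $T$ is $(\log^{(K)}T)^{\Theta(1)}$, where $\log^{(K)}$ is the $K$-fold logarithm. For a large constant factor, $\Theta(\log^*T)$ slots are necessary and sufficient.
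3. For $(\log\log T)^2\lesssim K\le\log T$, the optimal factor that holds at all times simultaneously is $1+\Theta(\sqrt{\log\log T/K})$.

Our algorithms use one pass and no hold-out set. The lower bounds are worst-case over learners. They apply to methods that see only labels and the predictions of the models they hold, including methods that vote or average.

## 1 Introduction

Online classifiers such as the Perceptron and the Passive-Aggressive (PA) classifier [7] are cheap to run, but on noisy data their test error can jump after a single update. Wu, Lu, Raff and Holt [18] address this with WRS-Augmented Training (WAT). It samples $K$ past models according to how long each survived without an update, and then averages them. Their main experimental yardstick is an *oracle* that always deploys the best iterate produced so far.

Their theory does not reach this yardstick. It compares the longest survivor with the other members of the reservoir, and it bounds the ensemble's risk through the learner's cumulative loss. When accuracy fluctuates, the best iterate can be far better than the cumulative loss suggests. One can compete with it by storing every iterate and testing each on the examples that follow it [5, 6], but memory and work per round can then grow linearly in $T$.

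This paper studies how much of that memory is needed. **On i.i.d. data, a reservoir of size polynomial in $\log\log T$ tracks the oracle's risk within a factor $1+\varepsilon$ at all times, after a short delay. In the worst case, no reservoir of fixed size achieves even a constant factor.** The upper bounds use no regret bound, convexity or noise model. The reservoir size does not depend on the best risk $r$, whereas a hold-out set would need at least order $1/r$ examples.

**Table 1.** Ratio of the output's risk to the oracle's, for a small fixed failure probability. Section 3 defines the model and the delay.

| Reservoir | Guarantee holds | Upper bound | Lower bound |
|---|---|---|---|
| Survival times only, $K\le\sqrt T$ | at time $T$ | | $\Omega(\ln T)$ |
| Re-tested, $K$ fixed | at time $T$ | $O(\ln^{(K)}T)$ | $\Omega(\sqrt{\ln^{(K)}T})$ |
| Re-tested, $K=\log^*T$ | at time $T$ | $O(1)$ | unbounded if $K=o(\log^*T)$ |
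| Re-tested, $(\ln\ln T)^2\lesssim K\le\ln T$ | at all $t\le T$ | $1+O(\sqrt{\ln\ln T/K})$ | $1+\Omega(\sqrt{\ln\ln T/K})$ |

## 2 Review of related work

**Selection by survival time.** The pocket algorithm [9] keeps the longest survivor, cutoff averaging [8] combines the models whose survival passes a threshold, and WAT [18] samples by survival. The basic pocket algorithm and WAT never evaluate a model after its first error. Theorem 1 gives the cost of this restriction.

**Online-to-batch conversion.** Littlestone [12] tests the learner's hypotheses on fresh data. Cesa-Bianchi, Conconi and Gentile [5] test each iterate on the rest of the stream, and [6] sharpens their bounds for small risks. These are the closest earlier guarantees against the best iterate, and the idea of re-testing on the stream is theirs. They store all the iterates.

**Streaming bandits.** Assadi and Wang [3] find an $\varepsilon$-best arm among $n$ with optimal sample complexity and $O(\log^*n)$ stored arms. Related iterated-logarithm trade-offs appear in [1, 13]. Our Algorithm 1 borrows the idea of a tower of increasingly careful tests from this work. In the bandit problem the $\log^*n$ memory turned out to be avoidable, since Jin et al. [11] need only one arm. A bandit algorithm, however, may pause the stream while it tests an arm. Our learner keeps producing models during each test, and we require multiplicative accuracy. Under these conditions $\log^*T$ is necessary. Memory-bounded prediction with experts [16] also differs, because a dropped expert can be sampled again.

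**Monotone learning.** The wrappers in [4, 15, 17] prevent risk from increasing with the sample size, using stored samples or validation batches. Algorithm 2 stores no examples and maintains a non-increasing upper bound on its own risk.

**Proof techniques.** Our lower bounds adapt the second-moment method for planted segments (see [2]) and the change of measure used for best-arm identification [14].

## 3 Our method: re-testing the reservoir

**Setting.** The examples $z_t=(x_t,y_t)$ are i.i.d., the loss $\ell(w;z)$ takes values in $\{0,1\}$, and $R(w)=\mathbb E\,\ell(w;z)$. A loss of 1 is a *mistake*. The iterate $w_t$ may depend on $z_1,\dots,z_{t-1}$ and on private randomness. The learner is *passive* if $w_{t+1}=w_t$ whenever $\ell(w_t;z_t)=0$.

For the Perceptron, and in the validity analysis of [18], $R$ is the test error. For PA with a margin, $\ell=\mathbf 1\{y\,w^\top x<1\}$, and $R$ is an upper bound on the test error. The learner's mistakes cut time into runs. The model used during a run is a *candidate*. Its *survival time* is the length of the run, including the final mistake.

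A **$K$-slot method** knows $T$. In round $t$ it *holds* $w_t$ and at most $K$ stored candidates. It outputs a predictor $\hat w_t$, which may be any function of the predictions of the held models. It then sees $y_t$ and the predictions and losses of the held models on $z_t$, and stores at most $K$ of them for the next round. A discarded candidate cannot be recovered. Counters and randomness are free.

Let $\sigma_r=\min\{t:R(w_t)\le r\}$ and $\rho\ge1$. A method is **$(\rho,\delta)$-competitive with delay $\Delta$** if, for every passive learner, distribution and $r\in(0,1]$,

$$P\big(\sigma_r+\Delta/r\le T\ \text{ and }\ R(\hat w_T)>\rho r\big)\le\delta .$$

The delay reflects the fact that recognizing risk $r$ takes order $1/r$ examples. The method is **uniformly** $(\rho,\delta)$-competitive if one event of probability at least $1-\delta$ covers all $r$ and all times up to $T$. Equivalently, on that event,

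$$R(\hat w_t)\le\rho\,\min_{s<t}\ \max\Big\{R(w_s),\frac{\Delta}{t-s}\Big\}\qquad\text{for all }t\le T .$$

Throughout, $T\ge3$, and $\log^*T$ is the largest $k$ with $\ln^{(k)}T\ge1$.

**Intuition.** A candidate of risk $R$ occupies the learner for about $1/R$ rounds. This is also the order of time needed to discover that it is poor, so testing can keep pace with arrivals at every level of risk.

The obstacle is luck. Among $T$ poor candidates, one will look good for about $\ln T$ typical survival times. The old model must be kept until this doubt is settled. Meanwhile new candidates arrive, and the same problem recurs with $\ln T$ in place of $T$. Algorithm 1 spends one slot on each level of this recursion.

For a large absolute constant $C$, put $\Lambda_i=\ln^{(i)}T+\ln(1/\delta)$, $\varepsilon_i=2^{i-K}$, and

$$m_i=\lceil C\Lambda_i/\varepsilon_i^2\rceil,\quad \theta_i=\lceil e^{3\varepsilon_i}m_i\rceil\quad(i<K),\qquad m_K=1,\quad\theta_K=\lceil C\Lambda_K\rceil .$$

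> **Algorithm 1 (Ladder).** Positions $1,\dots,K$ hold models $v_1,\dots,v_K$, initially $w_1$. Position $K+1$ always holds $v_{K+1}=w_t$. *Duel* $i$ compares the incumbent $v_i$ with the challenger $v_{i+1}$, using counters $a_i,b_i$ that start at 0. In each round:
>
> 1. Output $v_1$. For each $i\le K$, add $\ell(v_i;z_t)$ to $a_i$ and $\ell(v_{i+1};z_t)$ to $b_i$.
> 2. Find the least $i$ with $b_i=m_i$ or $a_i=\theta_i+1$. If there is none, end the round.
> 3. If $b_i=m_i$, the challenger *loses*, and $j=i+1$. Otherwise it *wins*, and $j=i$.
> 4. Remove position $j$ by setting $v_k\gets v_{k+1}$ for $k=j,\dots,K$. Restart every duel with index at least $j-1$.

### 3.1 A variant for near-exact tracking

To approach ratio 1, a candidate must be allowed many mistakes before it is judged, so many candidates must be tested at once. Algorithm 2 uses three devices to keep their number small.

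- The longest survival so far locates the relevant level of risk up to polylogarithmic factors.
- A young model is dropped early if it is far worse than an older one. This is unlikely to harm a model that sets a new record.
- Each level of risk saves its *latest* qualifying model, so good luck earlier in the stream cannot block a new record.

For a large absolute constant $C_0$, set

$$H=1+\ln\frac{4T}{\delta},\quad n=\Big\lceil\frac{C_0H}{\varepsilon\delta}\Big\rceil,\quad \theta=\Big\lceil\frac{30\ln n}{\varepsilon^2}\Big\rceil,\quad \kappa=8\lceil30\ln n\rceil,\quad M=\Big\lceil\frac{30\ln(nT)}{\varepsilon^2}\Big\rceil,$$

and $N=\lceil130(\theta+\kappa\ln n)\rceil$. For each level $j\ge0$, set

$$r_j=e^{-\varepsilon j},\qquad A_j=\lfloor e^{-\varepsilon}\theta/r_j\rfloor,\qquad B_j=\lfloor e^{-3\varepsilon}M/r_j\rfloor .$$

> **Algorithm 2 (Nursery).** The *nursery* holds at most $N$ models, whose ages and mistakes are counted from admission. Each active level has two slots, a *pocket* and a *bench*. Models are *offered* with a certificate, which is a claimed upper bound on their risk. One further slot holds the offered model with the least certificate $U$, initially $w_1$ with $U=1$. In each round, output that model, observe the losses, and then:
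>
> 1. Let $s$ be the length of the current run, and $S$ the longest run so far, including the current one. Offer $w_t$ with certificate $H/s$. Level $j$ is *active* if $1/(nS)\le r_j\le H/S$. Free the slots of inactive levels.
> 2. Remove every nursery member that has made $\theta$ mistakes.
> 3. Remove a member $v$ at its $\kappa$-th mistake if some older member has made fewer than $\kappa/8$ mistakes since $v$ was admitted.
> 4. For each active $j$, if a member has age $A_j$, overwrite pocket $j$ with a copy of it.
> 5. Remove any model that has spent $B_j$ rounds on bench $j$. If it made fewer than $M$ mistakes there, offer it with certificate $e^{4\varepsilon}r_j$. Each empty bench then copies the model in its pocket, if there is one.
> 6. If $w_t$ made a mistake and $s\ge S/n^2$, admit it to the nursery at age 0. If there are now more than $N$ members, remove the oldest.

Both algorithms evaluate at most $K+1$ models per round, use $O(K^2)$ counters, and output a single past iterate. In particular, they preserve any sparsity of the iterates.

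### 3.2 Theoretical analysis

All proofs are in Appendix A.

**Survival times alone.** Call a method *survival-based* if, during training, it observes only $y_t$ and the prediction of $w_t$. This class includes WAT with either weighting scheme and top-$K$ selection.

**Theorem 1.** *If a survival-based $K$-slot method is $(\rho,1/4)$-competitive with delay at most $\sqrt T$, then*

$$\rho\ge\frac1{16}\log_2\frac{T}{128(K+1)} .$$

**Small reservoirs.** With re-testing, two slots already beat this bound asymptotically.

**Theorem 2.** *Let $1\le K\le\log^*T$ and $0<\delta\le1/2$. Algorithm 1 is $(\rho,\delta)$-competitive with delay $O(\ln^3(T/\delta))$ and*

$$\rho=O\left(\frac{\ln^{(K)}T+\ln(1/\delta)}{\delta}\right).$$

The next result shows that every method needs this recursion, even one that ensembles and is allowed a much longer delay.

**Theorem 3.** *Let $L\ge2$ be an integer with $\ln^{(L-1)}T\ge1024\rho^2$. Every $K$-slot method that is $(\rho,\delta)$-competitive with delay at most $\sqrt T$ has*

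$$K\ge(1-\delta)L-\tfrac14 .$$

Taking $L=K+1$, and then $L=\log^*T-O(1)$, gives the two parts of the following corollary.

**Corollary 1.** *Allow delay $\sqrt T$, and let $T\to\infty$.*

*(a) For fixed $K\ge1$ and fixed $\delta\le1/(2K+2)$, the optimal ratio is $\Omega(\sqrt{\ln^{(K)}T})$ and $O(\ln^{(K)}T)$.*

*(b) For fixed $\delta\le1/2$ and any sufficiently large fixed $\rho$, the number of slots needed lies between $(1-\delta)\log^*T-O(1)$ and $\log^*T$.*

**Near-exact tracking at all times.** Let $\lambda=\ln\dfrac{\ln T}{\varepsilon\delta}$.

**Theorem 4.** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Algorithm 2, run with accuracy $\varepsilon/10$, is uniformly $(1+\varepsilon,\delta)$-competitive with*

$$K=O\Big(\frac{\lambda}{\varepsilon^2}+\lambda^2\Big),\qquad \Delta=O\Big(\frac1{\varepsilon^2}\ln\frac{T}{\varepsilon\delta}\Big).$$

*More precisely, its certificate $U_t$ is non-increasing, and with probability at least $1-\delta$, for all $t\le T$,*

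$$R(\hat w_t)\le U_t\le(1+\varepsilon)\min_{s<t}\max\Big\{R(w_s),\frac{\Delta}{t-s}\Big\}.$$

**Theorem 5.** *Let $0<\varepsilon\le1/4$, $T\ge2^{32}$, $T^{-1/4}\le\delta\le1/4$ and $J=\lfloor\frac18\log_2T\rfloor$. Every $K$-slot method that is uniformly $(1+\varepsilon,\delta)$-competitive with delay at most $\sqrt T$ has*

$$K+1\ge\min\Big\{\frac{\sqrt T}{4},\ \frac{1}{43\varepsilon^2}\ln\frac{J}{16\delta}\Big\}.$$

Apply both theorems with $\varepsilon$ of order $\sqrt{\ln\ln T/K}$. In the range below, $\lambda=\Theta(\ln\ln T)$ and the bounds match.

**Corollary 2.** *Fix $\delta\le1/4$, allow delay $\sqrt T$, and let $T\to\infty$. There is a constant $c$ such that, for $c(\ln\ln T)^2\le K\le\ln T$, the optimal uniform ratio is $1+\Theta(\sqrt{\ln\ln T/K})$.*

### 3.3 Extension to other learners and losses

The experiments of [18] score test error while updating on margin violations, and they also include learners that always update. A simpler version of Algorithm 2 covers both cases, with additive error.

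**Proposition 1.** *Let $\varepsilon,\delta$ be as in Theorem 4. For any online learner on i.i.d. data and any loss in $[0,1]$, $O(\lambda/\varepsilon^2)$ slots suffice for the following guarantee. With probability at least $1-\delta$, we have $R(\hat w_t)\le R(w_s)+\varepsilon$ whenever $s+\Delta\le t\le T$, where $\Delta=O(\varepsilon^{-2}\ln(T/\varepsilon\delta))$.*

## 4 Conclusion, limitations, and future work

On i.i.d. data, the oracle used as a benchmark in [18] can be approached in one pass with very few stored models, provided that those models continue to be tested. A large constant factor at a given time costs $\Theta(\log^*T)$ slots. In the range of Corollary 2, a factor $1+\varepsilon$ at all times costs $\Theta(\varepsilon^{-2}\log\log T)$ slots.

Two gaps remain: the square root in Corollary 1(a), and the $\lambda^2$ term in Theorem 4, which dominates when $\varepsilon$ is constant. Our lower bounds count models with black-box access, rather than bits, and they use specially built passive learners. We do not know whether PA itself can force them. The constants are not optimized, and we report no experiments. Drifting distributions are left for future work.

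## Appendix A. Proofs

We let the stream and the learner continue past round $T$ when convenient. For a model $v$ chosen at a stopping time, $\tau_m(v)$ denotes the number of further rounds up to and including its $m$-th mistake. This is defined whether or not $v$ stays stored. If $R(v)=0$ it is infinite, and all lower bounds on it below hold trivially. We never assume that different models err independently.

**Lemma 1.** *Conditionally on the history at a stopping time, the following hold.*

*(a) If $R(v)>0$ and $0<\varepsilon\le1$, then $e^{-\varepsilon}m/R(v)<\tau_m(v)<e^{\varepsilon}m/R(v)$, except with probability $2e^{-\varepsilon^2m/3}$.*

*(b) If $R(h)>0$, a model $g$ errs within $\tau_m(h)$ rounds with probability at most $mR(g)/R(h)$.*

*(c) In the next $b$ rounds, the learner makes fewer than $2xb+y$ mistakes with iterates of risk at most $x$, except with probability $e^{-y}$.*

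*Proof.* (a) Let $X$ be a sum of $m$ i.i.d. geometric variables. By [10], $e^{-m(c-1-\ln c)}$ bounds $P(X\ge c\,\mathbb EX)$ for $c\ge1$ and $P(X\le c\,\mathbb EX)$ for $c\le1$. For $c=e^{\pm\varepsilon}$ we have $c-1-\ln c\ge\varepsilon^2/3$.

(b) By Wald's identity, the stated bound is the expected number of mistakes of $g$ in that time.

(c) The count $X$ satisfies $\mathbb Ee^X\le(1+(e-1)x)^b\le e^{2xb}$. Apply Markov's inequality. ∎

### A.1 The ladder

Put $f_i=5e^{-C\Lambda_i/8}$.

**Lemma 2.** *Consider an instance of duel $i$ with incumbent $h$ and challenger $g$, where $R(h)>0$.*

*(a) Suppose $i<K$ and $R(g)\le e^{-6\varepsilon_i}R(h)$. Given the history at the start of the duel, $g$ loses with probability at most $f_i$.*

*(b) Suppose $R(g)>e^{-\varepsilon_i}R(h)$. Given the history at the first mistake of $h$ in the duel, $g$ wins with probability at most $f_i$.*

*Proof.* We drop the index $i$. For (a), a loss requires $\tau_m(g)\le\tau_{\theta+1}(h)$. Since $\varepsilon m\ge2$, we have $\theta+1\le e^{4\varepsilon}m$. By Lemma 1(a), except with probability $4e^{-\varepsilon^2m/3}\le f_i$,

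$$\tau_m(g)>\frac{e^{5\varepsilon}m}{R(h)}\ge\frac{e^{\varepsilon}(\theta+1)}{R(h)}>\tau_{\theta+1}(h).$$

For (b), count from the first mistake of $h$. A win requires $\tau_\theta(h)<\tau_m(g)$. If $i<K$, then except with probability $f_i$,

$$\tau_m(g)<\frac{e^{2\varepsilon}m}{R(h)}\le\frac{e^{-\varepsilon}\theta}{R(h)}<\tau_\theta(h).$$

If $i=K$, then $\varepsilon=m=1$. With $x=\theta/(eR(h))$, a win has probability at most

$$P(\tau_\theta(h)\le x)+P(\tau_1(g)>x)\le2e^{-\theta/3}+e^{1-\theta/e^2}\le f_K.\qquad∎$$

**Proof of Theorem 2.** Fix $r$, and define

$$p_{K+1}=r,\qquad p_K=4(\theta_K+1)r/\delta,\qquad p_i=e^{6\varepsilon_i}p_{i+1}\quad(i<K).$$

Then $p_1\le e^6p_K$, so $\rho=p_1/r$ has the claimed order. Call position $i$ *good* if $R(v_i)\le p_i$. Let $I_t$ be the least good position at the start of round $t$, or $\infty$ if there is none. We have $I_{\sigma_r}\le K+1$, and we want $I_T=1$.

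*Phase $i$* begins in the first round with $I_t\le i$, provided that $I_t=i$ in that round, and lasts while $I_t=i$. It *fails* if it ends with $I_t>i$. If no phase fails, then $I_t$ is non-increasing. We use two facts.

- When phase $i$ begins, either $t=1$ or position $i$ has just changed occupant. The duels involving position $i$ have therefore just started.
- Removing a position $j<i$ moves the good model to position $i-1$, where it is still good. This ends phase $i$ without failure. So throughout phase $i\ge2$, position $i-1$ holds one model $h$, and $R(h)>p_{i-1}$.

*Phase $K+1$.* By Lemma 1(b), except with probability $(\theta_K+1)r/p_K=\delta/4$, the current candidate makes no mistake while $h$ makes $\theta_K+1$. The phase then ends without failure by that time.

*Phase $i$, for $2\le i\le K$.* Set

$$\delta_i=\frac{\delta\varepsilon_i}{16},\qquad J_i=\Big\lceil\frac1{\varepsilon_i}\ln\frac{\theta_{i-1}+1}{\delta_i}\Big\rceil .$$

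Split the phase into the terms of the successive occupants of position $i$. Each term is one instance of duel $i-1$. In it, the occupant makes at most $m_{i-1}$ mistakes and $h$ makes at most $\theta_{i-1}+1$.

Call a term *irregular* if its occupant loses duel $i-1$, or is replaced by a winner of duel $i$ whose risk exceeds $e^{-\varepsilon_i}$ times its own. Lemma 2(a) bounds the probability of the first event by $f_{i-1}$. At most $m_{i-1}$ instances of duel $i$ in the term contain a mistake of the occupant, so Lemma 2(b) bounds the second by $m_{i-1}f_i$. Since $f_{i-1}\le f_i$, the probability of an irregular term among the first $J_i$ is at most $2J_im_{i-1}f_i$.

We check that this is at most $\delta_i$. As $K\le\log^*T$, we have $\ln^{(i)}T\ge K-i+1$, and hence $\ln(1/\varepsilon_{i-1})\le\Lambda_i$. Also $\ln\Lambda_{i-1}\le\Lambda_i$ and $\Lambda_i\ge1$. Therefore $\ln(J_im_{i-1}/\delta_i)\le c(\Lambda_i+\ln C)$ for an absolute constant $c$. The claim follows for large $C$.

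If the first $J_i$ terms are regular and the phase continues, the next occupant has risk at most $e^{-\varepsilon_iJ_i}R(h)$. By Lemma 1(b), except with probability $\delta_i$, it makes no mistake while $h$ makes $\theta_{i-1}+1$. It can then neither lose nor be replaced, so the phase ends without failure. The exceptional probabilities of all these phases sum to at most $\sum_i2\delta_i\le\delta/4$.

*Phase 1.* The model $v_1$ is removed only when its challenger wins. By Lemma 2(b), its risk increases during this phase before time $T$ with probability at most $Tf_1\le\delta/4$.

*Delay.* Outside the exceptional events, the total number of mistakes made at position $I_t-1$ during phases $2,\dots,K+1$ is at most

$$W=\theta_K+1+\sum_{i=2}^K(J_i+1)(\theta_{i-1}+1)=O\big(K8^K\ln^2(T/\delta)\big)=O(\ln^3(T/\delta)).$$

In every round with $2\le I_t\le K+1$, that position errs with conditional probability above $r$. By comparison with a sum of geometric variables, $W+1$ such mistakes take fewer than $e(W+1)/r$ such rounds, except with probability $2e^{-W/3}\le\delta/4$. Put $\Delta=e(W+1)$. Outside events of total probability $\delta$, the condition $\sigma_r+\Delta/r\le T$ implies $I_T=1$. ∎

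### A.2 The nursery

**Proof of Theorem 4.** We show that accuracy $\varepsilon$ gives ratio $e^{5\varepsilon}$. This suffices, because $e^{\varepsilon/2}\le1+\varepsilon$.

For large $C_0$ we have $H\le n$ and $\theta,M,N\le n^3$. Also $\ln n=O(\lambda)$. At most $1+2\ln n/\varepsilon$ levels are active at once, so the number of slots is $O(\lambda/\varepsilon^2+\lambda^2)$.

*Step 1: all certificates are valid.* A candidate of risk $R>0$ survives more than $H/R$ rounds with probability at most $e^{1-H}=\delta/(4T)$. So all certificates $H/s$ are valid, except with probability $\delta/4$.

Consider a test on bench $j$. By Lemma 1(a), except with probability $2(nT)^{-10}$:

- a model with $R\le e^{2\varepsilon}r_j$ has $\tau_M>B_j$, and passes;
- a model with $R>e^{4\varepsilon}r_j$ has $\tau_M\le B_j$, and fails.

There are at most $Tn^2$ tests, so all behave this way except with probability $\delta/4$. On these events, $R(\hat w_t)\le U_t$ for all $t\le T$.

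Now fix a level $j$ with $r=r_j\ge1/T$, and put $\Delta=H+\theta+2M+1$. We show that, outside further events of probability $O(1/n)$,

$$U_t\le e^{4\varepsilon}r\qquad\text{whenever }\sigma_r+\Delta/r\le t\le T.\tag{1}$$

It is enough to treat the first such $t$. If $S$ exceeds $H/r$ before that round, then $U_t<r$ already. So consider outcomes on which $S\le H/r$ until then. We do not condition on this property: each exceptional event below is defined from a stopping time and bounded directly.

Let $g$ be the candidate that starts at $\sigma_r$. Every earlier candidate has risk above $r$.

*Step 2: $g$ is admitted, and few candidates follow it.* The run of $g$ ends within $H/r$ rounds. Except with probability $1/n$, its length is at least $1/(nr)\ge S/n^2$, so $g$ is admitted. From then on $S\ge1/(nr)$.

Level $j$ is therefore active, and every later admission ends a run of length at least $1/(n^3r)$. Since $A_j,B_j\le n^3/r$, at most $n^6$ candidates are admitted in the next $\max(A_j,B_j)$ rounds. Call the first $n^6$ candidates admitted after $g$ its *followers*.

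Each use of Lemma 1(a) below fails with probability at most $2n^{-10}$. We use it $O(n^6)$ times, which is within the budget.

*Step 3: lines 2 and 3 do not remove $g$ by age $A_j$.* Counting from its admission, $\tau_\theta(g)>e^{-\varepsilon}\theta/r\ge A_j$. Each of the at most $N$ older members $h$ has $R(h)>r$. Lemma 1(a) with accuracy 1, together with $e^2<8$, gives

$$\tau_{\kappa/8}(h)<\frac{e\kappa}{8r}<\frac{\kappa}{er}<\tau_\kappa(g).$$

*Step 4: line 6 does not remove $g$ by age $A_j$.* This would require $N$ followers in the nursery at once. Let $v$ be a follower with $R(v)\ge64r$. Counting from the admission of $v$, and using $8e^2<64$,

$$\tau_\kappa(v)<\frac{e\kappa}{R(v)}<\frac{\kappa}{8er}<\tau_{\kappa/8}(g).$$

So while $g$ is present, line 3 removes $v$ before age $e\kappa/R(v)$. Hence each follower present at age $a$ satisfies

$$R(v)<64r\qquad\text{or}\qquad aR(v)<e\kappa .$$

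Every admission is a mistake of the learner, so Lemma 1(c) counts both kinds. Put $y=10\ln n$. Since $A_j\le\theta/r$, at most $128\theta+y$ followers of the first kind are admitted in the $A_j$ rounds after $g$, except with probability $n^{-10}$.

For the second kind, at most one follower has age below $\max\{1,1/(n^3r)\}$. Every other age up to $A_j$ lies in one of at most $10\ln n$ ranges $[2^k,2^{k+1})$, with $k\ge0$ and $2^{k+1}>1/(n^3r)$. For each such $k$, cover the $A_j$ rounds by at most $2n^6+1$ consecutive intervals of length $2^k$.

By Lemma 1(c) and a union bound, except with probability $O(1/n)$, every such interval contains at most $2e\kappa+y$ admissions of models with risk at most $e\kappa/2^k$. At any moment, the followers of the second kind with ages in $[2^k,2^{k+1})$ have risk below this level, and their admissions lie in at most two of these intervals. The total number of followers present is therefore at most

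$$128\theta+y+1+20\ln n\,(2e\kappa+y)<N .$$

*Step 5: a good model is certified.* By Steps 3 and 4, $g$ enters pocket $j$ at age $A_j$. Bench $j$ copies the pocket within $B_j$ further rounds. The copied model is either $g$ or a follower that reached age $A_j$.

By Lemma 1(a), every follower with risk above $e^{2\varepsilon}r$ has $\tau_\theta<e^{-\varepsilon}\theta/r$. It thus has $\tau_\theta\le A_j$ and never enters the pocket. So the copied model has risk at most $e^{2\varepsilon}r$. By Step 1, it earns the certificate $e^{4\varepsilon}r$ after $B_j$ more rounds. The total time is at most $H/r+A_j+2B_j+1\le\Delta/r$, which proves (1).

*Step 6: all levels at once.* There are at most $H/\varepsilon$ levels with $r_j\ge1/T$. So (1) holds for all of them, outside further events of probability $O(H/(\varepsilon n))\le\delta/2$.

Given $s<t\le T$, let $r=\max\{R(w_s),\Delta/(t-s)\}$, which is at least $1/T$. If $r>1$, there is nothing to prove. Otherwise choose $j$ with $r\le r_j<e^\varepsilon r$. Then $\sigma_{r_j}+\Delta/r_j\le t$, and (1) gives $U_t\le e^{5\varepsilon}r$. ∎

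**Proof of Proposition 1.** Use $n,\theta,M$ from Algorithm 2, with a pocket and a bench for each $j=0,\dots,\lceil1/\varepsilon\rceil$. Test every iterate for $\theta$ rounds. Then copy it into each pocket $j$ for which its mean loss is at most $(j+1)\varepsilon$. Each bench repeatedly copies its pocket, tests the copy for $M$ rounds, and offers it with certificate equal to its mean loss plus $\varepsilon$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the following estimates are all within $\varepsilon$ of the true risk: every bench estimate, and, for each $j$, the first estimates of the $M+1$ iterates starting at $\sigma_{j\varepsilon}$.

On this event, all certificates are valid. The iterate at $\sigma_{j\varepsilon}$ enters pocket $j$. The next model copied from that pocket is one of those $M+1$ iterates, so it has risk at most $(j+2)\varepsilon$ and earns a certificate of at most $(j+4)\varepsilon$. Taking $j=\lceil R(w_s)/\varepsilon\rceil$ gives error at most $5\varepsilon$ with delay $\theta+2M+1$. Rescale $\varepsilon$. ∎

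### A.3 Lower bounds

**A family of instances.** Draw $u\sim\mathrm{Unif}[0,1]$ and an independent uniform label $y\in\{\pm1\}$. A *$q$-model* predicts $y$ if $u>q$, and an independent fair sign if $u\le q$. Its 0-1 risk is $q/2$.

An instance is a list of models. The learner moves to the next entry after each mistake. We can make the models linear by letting coordinate $i$ of $x$ be the prediction of entry $i$, and taking unit vectors as weights. An average of weight vectors is then a weighted vote.

We also reveal $u_t$ to the method, which can only help it. Its *view* consists of its observations and private randomness. After round $T$, we let it keep its stored models unchanged. We repeatedly use the following fact.

$(\ast)$ If all held models predict independent fair signs on $\{u\le q\}$, then every output has risk at least $q/2$.

**Proof of Theorem 1.** Suppose that $\rho\ge1$ is below the stated bound. Then $T>2^{16}$ and $4\rho\sqrt T\le T/2$. Let $n=\lfloor T/16\rfloor\ge T/32$.

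Under $P$, every entry is a 1-model. Under $Q_i$, for $i\le n$, entry $i$ is instead a $1/(2\rho)$-model, with risk $r=1/(4\rho)$. By Markov's inequality, under $Q_i$ this entry starts after round $T/2$ with probability at most $1/4$, and survives more than $16\rho$ rounds with probability at most $1/4$.

The method observes entry $i$ only during its run. Each such round contributes a factor of at most 2 to the likelihood ratio of the view. Therefore

$$\frac1n\sum_iQ_i(i\text{ is held at }T)\le\frac14+\frac{2^{16\rho}}{n}\sum_iP(i\text{ is held at }T)\le\frac14+\frac{2^{16\rho}(K+1)}{n}<\frac12 .$$

So for some $i$, with $Q_i$-probability above $1/4$, we have $\sigma_r+\Delta/r\le T$ and entry $i$ is not held. By $(\ast)$, the output then has risk at least $1/2>\rho r$. This is a contradiction. ∎

**Proof of Theorem 3.** We nest $L$ blocks so that each looks like a lucky stretch of the block around it. The method must then keep one model from nearly every block.

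*Construction.* Let $\beta=2\rho$ and $\alpha_j=\beta^{-j}$. Set $d_L=1$, and for $j=L-1,\dots,1$ define

$$\eta_j=2^{j-L-4},\quad \gamma_j=16(2\beta)^{L-j+1},\quad \Gamma_j=2^{\gamma_jd_{j+1}^2},\quad n_j=\lceil\Gamma_j/\eta_j^2\rceil,\quad d_j=1+n_jd_{j+1}.$$

*Block $j$* has $d_j$ entries. Its first entry, the *leader*, is an $\alpha_j$-model. For $j<L$, the leader is followed by $n_j$ *segments*, each consisting of $d_{j+1}$ distinct $\alpha_{j-1}$-models.

Instance $P_1$ is block 1 followed by 1-models. We obtain the random instance $P_{j+1}$ from $P_j$ by replacing a uniformly chosen segment of block $j$ with block $j+1$. Under $P_j$, every entry other than leader $j$ has parameter at least $\alpha_{j-1}$.

*Size.* The definitions give $2^{\gamma_j}\le d_j\le\exp(\gamma_jd_{j+1}^2)$. In particular, $d_{L-1}^4\le\exp(1024\rho^2)$. For $j\le L-2$ we have $\gamma_j\le\gamma_{j+1}^2\le d_{j+1}$, and so $d_j^4\le\exp(d_{j+1}^4)$. The hypothesis on $T$ now yields

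$$16(2\beta)^L\le d_1\le T^{1/4}.$$

Every run has mean length at most $2\beta^L$. Hence block 1, with everything nested in it, is finished by round $T/2$ except with probability $\eta=4d_1\beta^L/T$. We have $L\eta\le1/8$. Also $\Delta/r\le2\beta^L\sqrt T\le T/2$ for each $r=\alpha_j/2$.

*Under $P_j$, leader $j$ must be kept.* Without it, $(\ast)$ gives risk at least $\alpha_{j-1}/2>\rho\alpha_j/2$. Competitiveness therefore implies

$$P_j(\text{leader }j\text{ is discarded by the end of block }j)\le\delta+\eta.\tag{2}$$

*Under $P_L$, leader $j$ must also be kept.* Fix $j<L$, and condition on the positions of blocks $2,\dots,j$. Write $P$ for $P_j$ under this conditioning. Write $Q_i$ for $P_L$ under the further condition that block $j+1$ replaces segment $i$.

Let $\mathcal G_i$ be the view through the end of segment $i$. Let $E_i\in\mathcal G_i$ be the event that leader $j$ has been discarded by then, so that $E_i\subseteq E_{n_j}$. Let $Z_i=dQ_i/dP$ on $\mathcal G_i$. The two laws agree on $\mathcal G_{i-1}$, so $\mathbb E_P[Z_i\mid\mathcal G_{i-1}]=1$.

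Let $N_i$ count the rounds of segment $i$ with $u_t\le\alpha_{j-1}$. In the other rounds, the segment's models are correct under both laws. In each counted round, they predict fair signs under $P$, so the likelihood ratio grows by a factor of at most $2^{d_{j+1}}$. Thus $Z_i\le2^{d_{j+1}N_i}$. By Wald's identity,

$$\mathbb E_{Q_i}N_i\le2d_{j+1}\,\alpha_{j-1}/\alpha_L=\eta_j\gamma_jd_{j+1}.$$

So $Q_i(N_i>\gamma_jd_{j+1})\le\eta_j$. Put

$$Z_i'=Z_i\mathbf 1\{N_i\le\gamma_jd_{j+1}\}\le\Gamma_j,\qquad Y=\frac1{n_j}\sum_i\big(Z_i'-\mathbb E_P[Z_i'\mid\mathcal G_{i-1}]\big).$$

The summands are martingale differences, and $\mathbb E_P(Z_i')^2\le\Gamma_j$. Hence $\mathbb E_PY^2\le\Gamma_j/n_j\le\eta_j^2$. Since $n_j^{-1}\sum_iZ_i'\le1+Y$,

$$\frac1{n_j}\sum_iQ_i(E_i)\le\eta_j+\mathbb E_P\big[\mathbf 1_{E_{n_j}}(1+Y)\big]\le P(E_{n_j})+2\eta_j .$$

Average over the conditioning and apply (2). Under $P_L$, leader $j$ is discarded by the end of block $j+1$ with probability at most $\delta+\eta+2\eta_j$.

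*Counting.* Under $P_L$, consider the models stored at the end of the run of leader $L$. This moment is no later than the end of any block. By the last bound, and by (2) for $j=L$, the expected number of leaders stored is at least

$$L-L\delta-L\eta-2\sum_{j<L}\eta_j\ge(1-\delta)L-\tfrac14 .$$

This number is at most $K$. ∎

**Proof of Theorem 5.** Let $m=4(K+1)$. We may assume that $m\le\sqrt T$.

*Construction.* The list has $J$ stages, followed by 1-models. In stage $j$, put $q_j=2^{1-j}$ and $r_j=(1-\varepsilon)q_j/2$. The stage starts with $m$ entries, which are $q_j$-models except for one *special* entry at an independent uniform position. The special entry differs only on $\{q_j/2<u\le q_j\}$, where it is correct with probability $1/2+\varepsilon$. Its risk is $r_j$. The stage ends with $\lceil\Delta/r_j\rceil$ 1-models.

The expected duration of all stages is at most

$$(m+2\Delta+2)\sum_j\frac1{r_j}\le15\,T^{5/8}.$$

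So they finish by round $T$, except with probability $15T^{-3/8}\le\delta$.

Say that stage $j$ is *lost* if its special entry is discarded by the end of the stage's first $m$ runs. In the last round of a lost stage, every held model predicts fair signs on $\{u\le q_j\}$, including the special entries of earlier stages. By $(\ast)$, the output has risk at least $q_j/2>(1+\varepsilon)r_j$, although the delay has expired. Uniform competitiveness therefore implies that some stage is lost with probability at most $2\delta$.

*One stage.* Condition on everything before stage $j$. Let $Q_i$ be the law of the view through its first $m$ runs when entry $i$ is special, and let $P$ be the law when no entry is special. Let $O_i$ count the rounds of these runs in which $u_t\le q_j$ and entry $i$ is held.

Under $P$, each run contains two rounds with $u_t\le q_j$ in expectation. So $\sum_i\mathbb E_PO_i\le2m(K+1)$. Let $E_i$ be the event that $O_i\le8(K+1)$ and entry $i$ is discarded by the end of these runs. At most $K$ entries are stored, so Markov's inequality gives

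$$\frac1m\sum_iP(E_i)\ge1-\frac14-\frac Km\ge\frac12 .$$

The likelihood ratio $Z_i=dQ_i/dP$ is a product of at most $O_i$ factors $1\pm2\varepsilon$, with fair signs under $P$. The reciprocal of each factor has mean $(1-4\varepsilon^2)^{-1}$. Optional stopping for nonnegative supermartingales gives $\mathbb E_P[Z_i^{-1}(1-4\varepsilon^2)^{O_i}]\le1$. By the Cauchy–Schwarz inequality,

$$P(E_i)^2\le\mathbb E_P[Z_i\mathbf 1_{E_i}]\;\mathbb E_P[Z_i^{-1}\mathbf 1_{E_i}]\le Q_i(E_i)\,(1-4\varepsilon^2)^{-8(K+1)}.$$

Average over $i$, using Jensen's inequality and $-\ln(1-x)\le4x/3$ for $0\le x\le1/4$. The stage is lost with conditional probability at least

$$f=\tfrac14e^{-43\varepsilon^2(K+1)}.$$

*All stages.* This bound holds for every history, so $(1-f)^J\ge1-2\delta$. Hence $Jf\le-\ln(1-2\delta)\le4\delta$, which rearranges to

$$K+1\ge\frac1{43\varepsilon^2}\ln\frac{J}{16\delta}.\qquad∎$$
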